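# Sharp Smoothness Thresholds for Recursive Conditional Kernel Mean Estimation with Functional Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A conditional kernel mean map encodes the conditional law of an output as a Hilbert space valued function of the input. Tamás and Csáji proposed a recursive estimator of this map, and stated that it is universally consistent when the inputs are signals built from $m$ translates of a mother function $\psi\in W^{1,2}(\mathbb R)$. In this paper we determine how much smoothness is really needed. With the usual smoothing kernels, the estimator can diverge for every $\psi\notin W^{2m-2,2}$, even if the outputs are noiseless and sub-Gaussian. It is weakly and strongly universally consistent for every $\psi\in W^{2m-1,2}$. For $m\ge2$ neither exponent can be improved. If the spectral tail of $\psi$ decays like a power, then universal consistency is equivalent to $\psi\in W^{2m-2,2}$. The lower bounds come from nearly orthogonal directions created by colliding knots. The upper bounds combine a rigidity property of such collisions with a maximum principle for the recursion. Finally, we apply the results to splines and wavelets, and show that bounded outputs or a heavy-tailed smoother remove the obstruction.

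## 1. Introduction

In *functional data analysis* the inputs are curves, and one hopes to avoid the difficulties of infinite dimension by describing them with finitely many parameters. A basic model is a signal made of $m$ shifted and scaled copies of a known pulse $\psi$. Tamás and Csáji (2024, Section 4.3) use this model to illustrate their *recursive* estimator of *conditional kernel mean embeddings*. If $\psi$ has one square integrable derivative, then the signals form a compact Lipschitz image of a $2m$-dimensional cube, so small balls carry as much probability as they do in $\mathbb R^{2m}$. From this they conclude universal consistency for every $m$. We show that the conclusion fails, and that the required smoothness grows with $m$: each additional translate costs two derivatives.

**Related works.** The recursion goes back to Révész (1973), and its Euclidean theory is presented by Györfi et al. (2002, Chapter 25). Tamás and Csáji (2024, Section 3.3) state its consistency in locally compact Polish spaces under a lower bound on small-ball probabilities. For the domination condition in Stone's theorem their proof refers to the Euclidean case. This step does not carry over: our examples satisfy all hypotheses of both consistency theorems of that section.

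Local averaging is known to fail in some metric spaces (Preiss, 1979; Abraham et al., 2006; Cérou and Guyader, 2006). Pestov (2025) completed the description of the spaces in which nearest neighbor classification is universally consistent. Closest to our lower bound is the work of Györfi et al. (2026), who construct a space in which that classifier is consistent but nearest neighbor regression diverges for an unbounded response. We use the mechanism that underlies the classical examples, namely a light point which dominates the neighborhoods of many others. In our setting the space is prescribed, and the task is to decide when it contains such configurations.

On the geometric side, Gassiat and van Handel (2014) bound the local entropy of location mixtures of a smooth density, with constants that depend on the center of the ball. Doss et al. (2023) obtain uniform bounds for Gaussian mixtures by comparing the metric with the first $2m-1$ moments. Such a comparison is false without $2m-1$ derivatives (Remark 12). Divided differences were used to describe colliding spikes by Batenkov and Yomdin (2014). Ball averages of a fixed radius are uniformly bounded on doubling spaces (Aldaz, 2019), but the recursion mixes many radii with weights that depend on the query point. We handle this by deriving a weak type inequality from a maximum principle, an idea from potential theory (see Quinn and Verbitsky, 2018).

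**Contributions.** Our main result, Theorem 3, gives two *sharp Sobolev thresholds*. Universal consistency always requires $2m-2$ derivatives, and $2m-1$ derivatives always suffice. Between the two both outcomes occur. In that range we prove consistency under a spectral condition, which yields a *necessary and sufficient* criterion for power-law spectra.

Section 2 sets up the problem. Section 3 proves the main theorem. Section 4 treats concrete mother functions and gives two ways of restoring consistency for every $\psi\in W^{1,2}$.

**Applications.** Superpositions of shifted pulses model echoes in radar and ultrasound, as well as neural spike trains. When such signals serve as inputs, our results limit the number of pulses that the estimator can handle. The limit is one for the hat function and two for the cubic B-spline, and it is finite for every compactly supported orthonormal wavelet in $W^{1,2}$.

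## 2. Recursive Estimation with Functional Inputs

### 2.1 Statistical Framework

Let $X$ take values in a Polish metric space $(\mathbb X,d)$ and have law $Q$. We write $B(x,t)$ for closed balls and $V_x(t)\doteq Q(B(x,t))$. Let $\ell$ be a positive definite kernel on the output space, with reproducing kernel Hilbert space $\mathcal G$. We assume throughout:

- **A1** *The pairs $(X_i,Y_i)$ are independent copies of $(X,Y)$.*
- **A2** *The space $\mathcal G$ is separable, $\ell$ is measurable, and $\mathbb E\,\ell(Y,Y)<\infty$.*

Put $Z\doteq\ell(\cdot,Y)$ and $Z_i\doteq\ell(\cdot,Y_i)$. The *conditional kernel mean map* is $\mu_*(x)\doteq\mathbb E[Z\mid X=x]$. For real outputs and $\ell(y,y')=yy'$ it is the regression function.

**Definition 1** *A mother kernel is a nonincreasing function $K:[0,\infty)\to[0,1]$ with $b\doteq K(R)>0$ for some $R>0$. It is light-tailed if $t^NK(t)\to0$ as $t\to\infty$, for every $N$.*

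The four kernels suggested by Tamás and Csáji (2024), namely the box, Gaussian, Laplace and Epanechnikov kernels, are light-tailed. Their estimator is $\mu_1(x)\doteq Z_1$ and
$$\mu_n(x)\doteq\mu_{n-1}(x)+\gamma_nK\big(d(x,X_n)/h_n\big)\big(Z_n-\mu_{n-1}(x)\big),\tag{1}$$
where $\gamma_n$ stands for their ratio $a_n/r_n$. For a dimension parameter $p\ge1$ and an $\varepsilon\in(0,1)$, their learning rates are
$$\gamma_n=n^{-(1+\varepsilon)/2},\qquad h_n=n^{-\alpha},\qquad\alpha\doteq\frac{1-\varepsilon}{2p}.\tag{2}$$
These satisfy $\gamma_nh_n^p=1/n$, which matches the *small-ball condition*
$$\liminf_{t\to0}V_x(t)/t^p>0\quad\text{for $Q$-almost all }x.\tag{3}$$
The mean weight of the $n$th update is
$$\pi_n(x)\doteq\gamma_n\int K(d(x,z)/h_n)\,\mathrm dQ(z)\ \ge\ b\,\gamma_nV_x(Rh_n).$$

### 2.2 Sums of Translates

Let $\psi\ne0$ be a real function in the Sobolev space $W^{1,2}=W^{1,2}(\mathbb R)$, and let $\tau_x\psi\doteq\psi(\cdot-x)$. For $m\in\mathbb N$ and $M>0$, the input space is
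$$\mathcal M\doteq\Big\{\sum_{i=1}^m\lambda_i\tau_{x_i}\psi\ :\ \lambda_i,x_i\in[-M,M]\Big\}\subset L_2(\mathbb R),\tag{4}$$
with the $L_2$ metric. We call the $x_i$ *knots*, and write an element of $\mathcal M$ as $\nu*\psi$ with $\nu=\sum_i\lambda_i\delta_{x_i}$. A hat denotes the unitary Fourier transform.

We use three elementary facts.

- If $\psi\in W^{j,2}$, then $x\mapsto\tau_x\psi$ is a $C^j$ curve in $L_2$, with $j$th derivative $(-1)^j\tau_x\psi^{(j)}$.
- For distinct knots, the functions $\tau_{x_i}\psi$ and $\tau_{x_i}\psi'$ are linearly independent. Indeed, the Fourier transform of a nontrivial combination is $\hat\psi$ times a nonzero entire function.
- Every Borel probability measure on $\mathcal M$ satisfies (3) with $p=2m$. Indeed, $\mathcal M$ is a Lipschitz image of $[-M,M]^{2m}$, the measure lifts to the cube along a Borel section, and Lemma 16 applies. This is the small-ball argument of Tamás and Csáji (2024).

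## 3. Smoothness Thresholds

### 3.1 Universal Consistency

Let $\mathcal E_n\doteq\int\|\mu_n(x)-\mu_*(x)\|_{\mathcal G}^2\,\mathrm dQ(x)$.

**Definition 2** *The recursion is universally consistent on $\mathbb X$ if, for every distribution satisfying A2, both $\mathbb E\,\mathcal E_n\to0$ and $\mathcal E_n\to0$ almost surely.*

*It diverges on $\mathbb X$ if, for every nondecreasing $\Psi:[0,\infty)\to[0,\infty)$, there is a distribution with $Y=g(X)\ge0$ and $\mathbb E[Y^2+\Psi(Y)]<\infty$ such that, for $\ell(y,y')=yy'$,*
$$\limsup_{n\to\infty}\mathbb E\,\mathcal E_n=\infty\qquad\text{and}\qquad\limsup_{n\to\infty}\mathcal E_n=\infty\quad\text{almost surely}.$$

Thus divergence rules out both weak and strong universal consistency, whatever moment condition is imposed on the output.

**Theorem 3** *Let $K$ be light-tailed, and use the rates (2) with $p=2m$.*

*(i) If $\psi\notin W^{2m-2,2}$, then the recursion diverges on $\mathcal M$.*

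*(ii) If $\psi\in W^{2m-2,2}$ and $\varphi\doteq\psi^{(2m-2)}$ satisfies*
$$\limsup_{T\to\infty}\ \frac{T^2\int_{|\xi|>T}|\hat\varphi(\xi)|^2\,\mathrm d\xi}{\int_{|\xi|\le T}\xi^2|\hat\varphi(\xi)|^2\,\mathrm d\xi}<\infty,\tag{5}$$
*then the recursion is universally consistent on $\mathcal M$. This covers every $\psi\in W^{2m-1,2}$.*

*(iii) For every $m\ge2$ there is a compactly supported $\psi$, belonging to $W^{s,2}$ for all $s<2m-1$, such that the recursion diverges on $\mathcal M$.*

*Parts (i) and (iii) remain true for all $\gamma_n\in[0,1]$ and all positive nonincreasing $h_n\to0$ with*
$$\sum_n\gamma_n^2<\infty\qquad\text{and}\qquad\sum_n\gamma_nh_n^p=\infty\quad\text{for some }p>0.\tag{6}$$

Condition (5) is the stochastic compactness condition of Feller (1967), applied to the spectral density of $\varphi$. It says that increments of $\varphi$ at scale $1/T$ are not dominated by much higher frequencies. The last assertion of the theorem shows that retuning the learning rates within (6) does not help.

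The proof rests on two geometric notions.

**Definition 4** *A star of size $L\ge2$ and radius $r>0$ consists of a hub $f_0$ and leaves $f_1,\dots,f_L$ such that $d(f_0,f_i)\le r$ for all $i$ and $d(f_i,f_j)\ge4r/3$ for $1\le i<j\le L$.*

*A metric space is doubling if there is an $N$ such that, for every $r>0$, each ball of radius $r$ contains at most $N$ points with mutual distances greater than $r/2$.*

**Proof of Theorem 3** Under (i) and (iii), Lemmas 6 and 7 provide stars of every size in $\mathcal M\setminus\{0\}$, so Theorem 5 applies. Under (ii), $\mathcal M$ is doubling by Theorem 10, so Theorem 8 applies. If $\psi\in W^{2m-1,2}$, then the numerator in (5) tends to zero and the denominator has a positive limit. ∎

### 3.2 Divergence on Stars

**Theorem 5** *Let $\mathbb X$ be a compact subset of a normed space such that $t\mathbb X\subseteq\mathbb X$ for $0\le t\le1$. Assume that $\mathbb X\setminus\{0\}$ contains stars of every size. If $K$ is light-tailed and the rates are as in (6), then the recursion diverges on $\mathbb X$.*

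**Proof** We place a sequence of shrinking stars near the origin. The $L_j$ leaves of star $j$ share a mass $v_j$ equally. Its hub has mass $v_jq_j$ and output $y_j$. The remaining mass sits at a fixed point $f_*\ne0$, and the output is zero away from the hubs.

*Masses.* Start with $v_1=1/4$. Given $v_j$, choose in turn $y_j>0$, $q_j\in(0,1)$ and $s_j>0$ such that
$$v_jy_j^2\ge j,\qquad q_j\big(y_j^2+\Psi(y_j)\big)\le1,\qquad K(s_j)>0,\qquad K(6s_j/5)\le q_jK(s_j).$$
Such an $s_j$ exists, because otherwise $K((6/5)^iR)\ge q_j^ib$ for all $i$, contradicting the light tail. Put
$$\kappa_j\doteq v_jq_jK(s_j),\qquad v_{j+1}\doteq\kappa_j/4,$$
and choose $L_j\ge2$ with $v_j/L_j\le\kappa_j$. The stars have total mass at most $2/3$, and those after the $j$th have total mass at most $\kappa_j$. Moreover, $\mathbb E[Y^2+\Psi(Y)]<\infty$.

*Positions.* Let $\theta\doteq10/9$, and consider the finite integer intervals
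$$I_l\doteq\{n\ge2:\theta^{-l-1}<h_n\le\theta^{-l}\}.$$
The sums $\Gamma_l\doteq\sum_{n\in I_l}\gamma_n$ are unbounded as $l\to\infty$, since otherwise $\sum_n\gamma_nh_n^p$ would converge.

Let $\rho_j>0$ be the least norm of $f_*$ and the points of the first $j-1$ stars. Take a star of size $L_j$ in $\mathbb X\setminus\{0\}$, and scale it about the origin to have radius $s_j\theta^{-l-1}$. We can choose $l=l_j>l_{j-1}$ such that the scaled star lies in $\mathbb X$, its points have norms below $\rho_j/2$, and
$$K(\rho_j\theta^l/2)\le\kappa_j,\qquad e^{-\kappa_j\Gamma_l}+\sum_{n\in I_l}\gamma_n^2\le2^{-j}.\tag{7}$$
This defines the distribution.

*Error.* Let $x$ be a leaf of star $j$, and let $n\in I_{l_j}$. The hub is within distance $s_jh_n$ of $x$, and the other leaves are at distance at least $6s_jh_n/5$. Hence the hub contributes at least $\kappa_j$ to $\int K(d(x,z)/h_n)\,\mathrm dQ(z)$. The four remaining groups of points are $x$ itself, the other leaves, the earlier points together with $f_*$, and the later points. Each group contributes at most $\kappa_j$. So the hub accounts for at least one fifth of $\pi_n(x)$, and $\pi_n(x)\ge\kappa_j\gamma_n$.

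Let $W_n(x)\in[0,1]$ be the result of running (1) with the indicator of hub $j$ as output. All weights are nonnegative, so $\mu_n(x)\ge y_jW_n(x)$. For $n\in I_{l_j}$, conditioning on the past gives
$$\mathbb EW_n\ge(1-\pi_n)\,\mathbb EW_{n-1}+\pi_n/5,\qquad\operatorname{var}W_n\le(1-\pi_n)\operatorname{var}W_{n-1}+\gamma_n^2.$$
By (7), at time $n_j\doteq\max I_{l_j}$ the mean is at least $1/10$ and the variance is at most $2^{-j}$. The same bounds hold for the average $\overline W_j$ of $W_{n_j}(x)$ over the leaves. Since $\mu_*$ vanishes on the leaves,
$$\mathcal E_{n_j}\ge v_jy_j^2\,\overline W_j^{\,2}\ge j\,\overline W_j^{\,2}.$$
Thus $\mathbb E\,\mathcal E_{n_j}\ge j/100$. By Chebyshev's inequality and the Borel–Cantelli lemma, almost surely $\mathcal E_{n_j}\ge j/400$ for all large $j$. ∎

### 3.3 Stars of Rough Signals

In the first construction, the weights and positions of $m-1$ pulses cancel up to $2m-2$ Taylor terms of the last pulse.

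**Lemma 6** *If $\psi\notin W^{2m-2,2}$, then $\mathcal M\setminus\{0\}$ contains stars of every size.*

**Proof** Let $q$ be the least integer with $\psi\notin W^{q,2}$, so that $2\le q\le2m-2$. For $0<y<M$, consider the Taylor remainder
$$g_y\doteq\tau_y\psi-\sum_{j<q}\frac{(-y)^j}{j!}\psi^{(j)}.$$
The function $y^{-q}|\hat g_y(\xi)|$ is bounded by $|\xi|^q|\hat\psi(\xi)|/q!$ and converges to this bound as $y\to0$. Fatou's lemma gives $y^{-q}\|g_y\|\to\infty$. Testing against band-limited functions then shows that $g_y/\|g_y\|\to0$ weakly. For any $L$ we can therefore choose $y_1,\dots,y_L$ such that the normalized remainders have mutual distances greater than $4/3$.

Put $x_l\doteq l\epsilon$ for $1\le l<m$. Replace the Taylor polynomial of the curve $y\mapsto\tau_y\psi$ by its Hermite interpolant at the first $q$ entries of
$$x_1,x_1,x_2,x_2,\dots,x_{m-1},x_{m-1}.$$
The curve is $C^{q-1}$, so by Lemma 17 the interpolant tends to the Taylor polynomial as $\epsilon\to0$. Fix a small $\epsilon$. The normalized interpolation errors $e_1,\dots,e_L$ at $y_1,\dots,y_L$ still have mutual distances greater than $4/3$. No node occurs more than twice, so they have the form
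$$e_i=b_i\tau_{y_i}\psi+\sum_{l<m}\big(u_{il}\,\tau_{x_l}\psi-u'_{il}\,\tau_{x_l}\psi'\big).$$

With $\lambda\doteq M/2$, define
$$f_0\doteq\lambda\sum_{l<m}\tau_{x_l}\psi,\qquad f_i(t)\doteq tb_i\tau_{y_i}\psi+\sum_{l<m}(\lambda+tu_{il})\,\tau_{x_l+tu'_{il}/\lambda}\psi.$$
Then $f_0\ne0$ and $f_i(t)=f_0+te_i+o(t)$. For small $t>0$ these points lie in $\mathcal M\setminus\{0\}$ and form a star. ∎

The second construction gains one more derivative by using measures that share $2m-1$ moments.

**Lemma 7** *Let $m\ge2$. There is a compactly supported $\psi\in\bigcap_{s<2m-1}W^{s,2}$ for which $\mathcal M\setminus\{0\}$ contains stars of every size.*

**Proof** Put $k\doteq2m-1$, and let $P$ be the Chebyshev polynomial of degree $m$. For $|t|<1$, the equation $P(x)=t$ has $m$ simple roots in $(-1,1)$. Define
$$\nu_t\doteq\sum_{P(x)=t}\frac{\delta_x}{P'(x)},\qquad\text{so that}\qquad\int\frac{\mathrm d\nu_t(x)}{z-x}=\frac1{P(z)-t}.$$
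These measures have disjoint supports. Any two of their transforms differ by $O(z^{-2m})$ at infinity, so their moments of orders $0,\dots,k-1$ agree.

Let $S(t)$ be the Euclidean norm of the weights of $\nu_t$. It is continuous in $t$. It tends to infinity as $t\downarrow-1$, because a root approaches the critical point $\cos(\pi/m)$. Hence there are an open interval $J\not\ni0$ and a number $S>0$ such that
$$S(0)\le S/10,\qquad S\le S(t)\le1.01\,S\quad(t\in J).$$
The total variations of $\nu_t$, for $t\in J\cup\{0\}$, are bounded by a constant $C_0$.

Fix $\chi\in C_c^\infty(-1,1)$ with $\|\chi\|=1$. We take $\psi\doteq\sum_{j\ge1}\psi_j$, where
$$\psi_j(u)\doteq b_j\rho_j^{-1/2}\chi(u/\rho_j),\qquad b_j\doteq\rho_j^k\log(1/\rho_j),$$
and the widths $\rho_j\le2^{-j}$ are chosen below. For $0\le s<k$ the bounds $\|\psi_j\|_{W^{s,2}}\le C_sb_j\rho_j^{-s}$ are summable, so $\psi$ has the required smoothness.

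At stage $j$, put $t_0=0$ and pick distinct $t_1,\dots,t_j\in J$. Let $\eta_j$ be the least gap between the atoms of $\nu_{t_0},\dots,\nu_{t_j}$. Let $\sigma_i$ be the image of $\nu_{t_i}$ under dilation by $2\rho_j/\eta_j$. The translates of $\psi_j$ by the dilated atoms have disjoint supports. Hence, for $i\ne l$,
$$\|(\sigma_i-\sigma_l)*\psi_j\|=b_j\sqrt{S(t_i)^2+S(t_l)^2}.\tag{8}$$
This is at most $1.02\,Sb_j$ if one index is zero, and at least $1.41\,Sb_j$ otherwise.

Write $\psi_{<j}$ for the sum of the earlier terms. The matching moments and Taylor's formula give
$$\|(\sigma_i-\sigma_l)*\psi_{<j}\|\le2C_0(2\rho_j/\eta_j)^k\,\|\psi_{<j}^{(k)}\|,$$
which is $o(b_j)$ as $\rho_j\to0$. Choose $\rho_j$ so small that this bound is at most $Sb_j/200$, that $2\rho_j/\eta_j\le M$, and that $2C_0b_j\le2^{-j}Sb_{j'}/200$ for all $j'<j$.

With these choices, replacing $\psi_j$ by $\psi$ changes the norm in (8) by at most $Sb_j/100$. As $1.40/1.03>4/3$, for $j\ge2$ the signals $(M/C_0)\,\sigma_i*\psi$ form a star of size $j$ in $\mathcal M\setminus\{0\}$. ∎

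### 3.4 Consistency on Doubling Sets

**Theorem 8** *Let $\mathbb X$ be Polish, assume (3), and use the rates (2). Let $\mathbb X_0\subseteq\mathbb X$ be a Borel set, and assume one of the following:*

*(a) $K$ is light-tailed and $\mathbb X_0$ is doubling;*

*(b) $K(t)=(1+t)^{-\zeta}$ for some $\zeta>p$.*

*Then $\int_{\mathbb X_0}\|\mu_n-\mu_*\|_{\mathcal G}^2\,\mathrm dQ\to0$ in expectation and almost surely.*

Condition (a) concerns the metric only. The measure $Q$ need not be doubling, and it may have mass outside $\mathbb X_0$.

**Proof** Define
$$c_{n,i}(x)\doteq\gamma_i\prod_{l=i+1}^n(1-\pi_l(x)),\qquad T_nf(x)\doteq\sum_{i=2}^nc_{n,i}(x)\int K\Big(\frac{d(x,z)}{h_i}\Big)f(z)\,\mathrm dQ(z).$$
Then $T_n1=1-\prod_{l=2}^n(1-\pi_l)\le1$, and the mean of the estimator is
$$\bar\mu_n=(1-T_n1)\,\mathbb EZ+T_n\mu_*.$$

By (3), for almost every $x$ we have $\pi_i(x)\ge c(x)\gamma_ih_i^p=c(x)/i$ with $c(x)>0$. In particular, $\sum_i\pi_i(x)=\infty$. Also, $K(\rho/h_i)/h_i^p\to0$ for every $\rho>0$. Hence, for bounded continuous $f$, the normalized kernel averages of $f$ at $x$ converge to $f(x)$. Toeplitz's lemma then gives $T_nf(x)\to f(x)$. Such functions are dense in $L_2(Q;\mathcal G)$, and $\|T_nf\|_{\mathcal G}\le T_n\|f\|_{\mathcal G}$. Lemma 9 below therefore yields $\bar\mu_n\to\mu_*$ in $L_2(\mathbb X_0,Q;\mathcal G)$.

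For the fluctuation $D_n\doteq\mu_n-\bar\mu_n$ we use an almost supermartingale, as Tamás and Csáji (2024) do. Given the past $\mathcal F_{n-1}$, the mean of $D_n$ is $(1-\pi_n)D_{n-1}$, and its variance is at most $\gamma_n^2\,\mathbb E[\|Z_n-\mu_{n-1}\|^2\mid\mathcal F_{n-1}]$. So, at every $x$,
$$\mathbb E\big[\|D_n\|^2\mid\mathcal F_{n-1}\big]\le(1-\pi_n+3\gamma_n^2)\|D_{n-1}\|^2+g_n,\tag{9}$$
where $g_n\doteq3\gamma_n^2(\mathbb E\|Z\|^2+\|\bar\mu_{n-1}\|^2)$ for $n\ge2$. Put $g_1\doteq\mathbb E\|Z\|^2$. The sum $\sum_ng_n$ is integrable over $\mathbb X_0$, and iterating (9) gives
$$\mathbb E\|D_n(x)\|^2\le C\sum_{i\le n}g_i(x)\exp\Big(-\sum_{l=i+1}^n\pi_l(x)\Big).$$
By dominated convergence, $\mathbb E\int_{\mathbb X_0}\|D_n\|^2\,\mathrm dQ\to0$. Finally, integrate (9) over $\mathbb X_0$ and apply Theorem 18. It follows that $\int_{\mathbb X_0}\|D_n\|^2\,\mathrm dQ$ converges almost surely, and the limit is zero by Fatou's lemma. ∎

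The next lemma takes the place of Stone's domination condition. It is proved in Appendix A.

**Lemma 9** *Under the assumptions of Theorem 8, the operators $T_n:L_2(\mathbb X,Q)\to L_2(\mathbb X_0,Q)$ are bounded uniformly in $n$.*

### 3.5 The Doubling Property of Smooth Signals

**Theorem 10** *If $\psi\in W^{2m-2,2}$ and (5) holds, then $\mathcal M$ is doubling.*

We expand the difference of two signals in divided differences. Only the last term can escape every compact set, and it does so when all $2m$ knots cluster. The key point is that the center and radius of a ball determine the width of such a cluster, up to boundedly many dyadic scales.

**Proof** Put $k\doteq2m-1$. Constants $C$, and those implicit in $\asymp$, depend only on $\psi,m,M$. Fix $r>0$ and
$$\nu_0=\sum_{i=1}^m\lambda_i\delta_{x_i},\qquad-M\le x_1<\dots<x_m\le M,\qquad\lambda_i\ne0.$$
Consider all $\sigma=\nu-\nu_0$ with $\|\sigma*\psi\|\le r$, where $\nu$ has $m$ distinct knots $y_1,\dots,y_m\in[-M,M]$, none equal to an $x_i$. We show that, for each $\eta\in(0,1)$, the functions $\sigma*\psi$ can be covered by balls of radius $3\eta r$ whose number does not depend on $\nu_0$ or $r$. This proves the theorem, since a small perturbation puts any finite subset of $\mathcal M$ in such general position.

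*Step 1: Newton's expansion.* Let $z_0<\dots<z_k$ be all the knots, and let $w\doteq z_k-z_0$. By Lemma 17, there are real $c_0,\dots,c_k$ such that
$$\int g\,\mathrm d\sigma=\sum_{j=0}^kc_j\,[z_0,\dots,z_j]g\quad\text{for every }g.\tag{10}$$

We claim that $|c_j|\le Cr$. Take any unit vector $c$ and any nodes in $[-M,M]$, with repetitions allowed. The function $\xi\mapsto\sum_jc_j[z_0,\dots,z_j]e^{-\mathrm i\xi\,\cdot}$ is entire. It is nonzero, since its Taylor series starts with $c_j(-\mathrm i\xi)^j/j!$, where $c_j$ is the first nonzero coefficient. Integrate its squared modulus against $|\hat\psi|^2$ over a bounded interval on which $\hat\psi$ is not almost everywhere zero. The result is a positive continuous function of $c$ and the nodes. By compactness it has a positive minimum, and Plancherel's identity proves the claim.

Now apply (10) to the $C^{k-1}$ curve $g(x)=\tau_x\psi$. The sum of the terms with $j<k$, divided by $r$, lies in a fixed compact subset of $L_2$. It remains to cover the last term $\Delta$ by boundedly many balls of radius $2\eta r$. We have $\|\Delta\|\le Cr$ and, with $a\doteq c_k/w$,
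$$\Delta=a\big([z_1,\dots,z_k]g-[z_0,\dots,z_{k-1}]g\big)=\frac a{(k-1)!}\int\tau_x\varphi\,\mathrm d(B_1-B_0)(x),\tag{11}$$
where $B_0,B_1$ are probability measures on $[z_0,z_k]$.

Let $A$ be a sufficiently large constant. If $|a|\le Ar$, then $\Delta/r$ also lies in a fixed compact set. The terms with $\|\Delta\|\le\eta r$ need only one ball. We may therefore assume
$$|a|>Ar,\qquad\eta r<\|\Delta\|\le Cr.\tag{12}$$
In particular, $w\le C/A$.

*Step 2: the size of the last term.* Define
$$\omega(t)^2\doteq\int\min(1,t^2\xi^2)\,|\hat\varphi(\xi)|^2\,\mathrm d\xi,$$
so that $\|\tau_x\varphi-\tau_{x'}\varphi\|\le2\omega(|x-x'|)$. By (5), there are $\beta,w_\psi>0$ such that
$$\tfrac t2(\omega^2)'(t)=t^2\int_{|\xi|\le1/t}\xi^2|\hat\varphi|^2\,\mathrm d\xi\ \ge\ \beta\,\omega(t)^2\qquad(0<t\le w_\psi).\tag{13}$$
The left side is also at most $\omega(t)^2$. Integrating these two inequalities gives
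$$t/t'\le\omega(t)/\omega(t')\le(t/t')^\beta\qquad(0<t\le t'\le w_\psi).\tag{14}$$
We take $A$ so large that $w\le w_\psi$.

By (11), $\|\Delta\|\le2|a|\omega(w)$. Conversely, Lemma 17 gives
$$|\hat\Delta(\xi)|=\frac{|a|\,w\,|\xi\hat\varphi(\xi)|}{k!}\,\Big|\int e^{-\mathrm i\xi x}\,\mathrm dB(x)\Big|$$
for a probability measure $B$ on $[z_0,z_k]$. The last factor is at least $1/2$ when $|\xi|\le1/w$. Together with (13), this yields
$$\|\Delta\|\asymp|a|\,\omega(w).\tag{15}$$

*Step 3: few widths occur.* Let $w_0\doteq x_m-x_1\le w$. If $w>3w_0$, then Lemma 11 below gives $|a|\asymp\Lambda(w)$, where $\Lambda$ is nondecreasing and depends only on $\nu_0$. By (12) and (15),
$$\eta r/C\le\Lambda(w)\,\omega(w)\le Cr.$$
By (14), any two such widths $w<w'$ satisfy $(w'/w)^\beta\le C/\eta$. All other widths lie in $[w_0,3w_0]$. So the possible widths are covered by intervals $[H/2,H]$ with $H\le w_\psi$, whose number is bounded independently of $\nu_0$ and $r$.

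*Step 4: covering at one width.* Let $w\in[H/2,H]$. Then $|a|\omega(H)\le Cr$ by (14) and (15). In (11), move the mass of $B_0$ and $B_1$ to the nearest points of the grid $x_1+\vartheta H\mathbb Z$. This changes $\Delta$ by at most
$$4|a|\,\omega(\vartheta H)\le C\vartheta^\beta r\le\eta r,$$
for a suitable $\vartheta=\vartheta(\eta)\in(0,1)$. The resulting function has norm at most $Cr$. It lies in a subspace of dimension at most $2/\vartheta+3$ that does not depend on $\nu$. A volume bound in this subspace completes the covering. ∎

**Lemma 11** *In the setting above, if $A$ is large enough, there is a nondecreasing function $\Lambda$, depending only on $\nu_0$, such that $|a|\asymp\Lambda(w)$ whenever $|a|>Ar$ and $w>3w_0$.*

The weights $\lambda_i$ may be arbitrarily small and of either sign. To obtain constants that do not depend on them, we work on a circle in the complex plane.

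**Proof** Let $P(z)\doteq\prod_i(z-x_i)$ and $S(z)\doteq\prod_i(z-y_i)$. Applying (10) to $g(x)=1/(z-x)$ gives
$$E(z)\doteq P(z)S(z)\int\frac{\mathrm d\sigma(x)}{z-x}=\sum_{j=0}^kc_j\prod_{l>j}(z-z_l).$$
On the disc $|z-x_1|\le2w$ we have $|E(z)-c_k|\le Crw$. Since $|c_k|>Arw$, for large $A$ it follows that
$$|c_k|/2\le|E(z)|\le3|c_k|/2\quad\text{on the disc}.\tag{16}$$

Consider the rational functions
$$U(z)\doteq1-\frac{S(z)}{P(z)},\qquad G(z)\doteq\sum_{i=1}^m\frac1{\lambda_iP'(x_i)^2\,(z-x_i)}.$$
Note that $G$ depends only on $\nu_0$. Since $E(x_i)=-\lambda_iP'(x_i)S(x_i)$, the functions $U$ and $EG$ have the same residues. Hence $U-EG$ and $G-U/E$ are holomorphic on the closed disc.

Let $\|\cdot\|_w$ be the $L_2$ norm for normalized arc length on the boundary circle. On this circle, the Laurent series of $U$ and $G$ contain only negative powers of $z-x_1$. Thus $U$ is the negative part of the series of $EG$, and $G$ is the negative part of the series of $U/E$. Parseval's identity gives $\|U\|_w\le\|EG\|_w$ and $\|G\|_w\le\|U/E\|_w$. By (16),
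$$\|U\|_w\asymp|c_k|\,\|G\|_w.\tag{17}$$

Next we show that $\|U\|_w\asymp1$. The distance from any knot to any point of the circle lies in $[w,3w]$, so $\|U\|_w\le1+3^m$. Since $w>3w_0$, one of $z_0,z_k$ is at distance at least $w/3$ from every $x_i$. Call it $y$. It is a root of $S$, so Cauchy's integral formula gives
$$(w/3)^m\le|P(y)-S(y)|\le2\|P-S\|_w\le2(3w)^m\|U\|_w.$$

Now (17) yields $|a|\asymp\Lambda(w)\doteq1/(2w\|G\|_w)$. Writing $G(z)=\sum_{j\ge1}G_j(z-x_1)^{-j}$, we have
$$\Lambda(w)^{-2}=\sum_{j\ge1}|G_j|^2(2w)^{2-2j},$$
which is nonincreasing in $w$. ∎

**Remark 12** *If $\psi\notin W^{2m-1,2}$, then Theorem 10 cannot be obtained by comparing the metric with finitely many moments. Indeed, for small $t$ a fixed multiple of $(\tau_t-\mathrm{id})^{2m-1}\psi$ is a difference of two elements of $\mathcal M$. Each moment of the underlying measure is $O(t^{2m-1})$. By Fatou's lemma, however, the norm of the signal divided by $t^{2m-1}$ tends to infinity.*

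## 4. Demonstrative Applications

In this section we use the rates (2) with $p=2m$. We first apply the thresholds to standard mother functions, and then give two remedies for rough ones.

### 4.1 Splines and Other Power-Law Spectra

**Corollary 13** *Let $K$ be light-tailed. Suppose that $\int_{|\xi|>T}|\hat\psi|^2\,\mathrm d\xi\asymp T^{-2s}$ for $T\ge1$, where $s>1$. Then the recursion is universally consistent on $\mathcal M$ if $s>2m-2$, and it diverges on $\mathcal M$ otherwise.*

**Proof** Integrating the tail shows that $\psi\in W^{u,2}$ exactly when $u<s$. If $s\le2m-2$, apply Theorem 3(i).

Let $s>2m-2$. Summation over dyadic intervals bounds the numerator of (5) by $CT^{4m-2-2s}$. For a small fixed $\vartheta>0$ and large $T$, the integral of $|\hat\psi|^2$ over $\vartheta T<|\xi|\le T$ is at least $T^{-2s}$. So the denominator is at least $\vartheta^{4m-2}T^{4m-2-2s}$, and Theorem 3(ii) applies. ∎

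For $m\ge2$ and any $s>2m-2$, this gives universal consistency for some $\psi\notin W^{s,2}$. Hence the exponent in Theorem 3(i) is optimal. The table lists some consequences, with the last row following from Theorem 3(ii).

| Mother function | $s$ | Universally consistent exactly for |
|---|---|---|
| Hat function, two-sided exponential | $3/2$ | $m=1$ |
| Cubic B-spline | $7/2$ | $m\le2$ |
| Cardinal B-spline of degree $j\ge1$ | $j+1/2$ | $m\le1+j/2$ |
| Gaussian, Ricker, sinc | no finite index | every $m$ |

### 4.2 Wavelets

**Corollary 14** *Let $K$ be light-tailed. The recursion is universally consistent on $\mathcal M$ for every $m$ if and only if $\psi\in W^{j,2}$ for every $j$. If $\psi\in W^{1,2}$ is a compactly supported orthonormal wavelet, then the recursion diverges for all large $m$.*

**Proof** The equivalence follows from parts (i) and (ii) of Theorem 3. For the second claim, a compactly supported orthonormal wavelet cannot be infinitely differentiable (Daubechies, 1992, Section 5.5), so it lies outside some $W^{j,2}$. ∎

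### 4.3 Bounded Outputs and Heavy-Tailed Smoothers

**Corollary 15** *Let $\psi\in W^{1,2}$ and $m$ be arbitrary.*

*(i) If $K(t)=(1+t)^{-\zeta}$ with $\zeta>2m$, then the recursion is universally consistent on $\mathcal M$.*

*(ii) If $K$ is light-tailed, then the recursion is weakly and strongly consistent for every distribution under which $\ell(Y,Y)$ is bounded.*

**Proof** Part (i) is Theorem 8(b) with $\mathbb X_0=\mathcal M$.

For (ii), every nonzero element of $\mathcal M$ has a representation with $j\le m$ distinct knots and nonzero real weights. On the open set of such parameters in $\mathbb R^{2j}$, the parametrization is $C^1$ with injective derivative, by Section 2.2. It is therefore locally bi-Lipschitz. Hence $\mathcal M$ is a countable union of compact doubling sets, and Theorem 8(a) applies to each of them. Finitely many of these sets cover all but an arbitrarily small probability. On the remainder, $\|\mu_n-\mu_*\|_{\mathcal G}^2\le4\operatorname{ess\,sup}\ell(Y,Y)$. ∎

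## 5. Discussion

A Lipschitz parametrization controls small-ball probabilities, but it does not control the geometry near colliding knots. For sums of $m$ translates, the recursive estimator with a light-tailed mother kernel needs at least $2m-2$ derivatives of $\psi$. For $m\ge2$, the least Sobolev order that guarantees its universal consistency is exactly $2m-1$. For power-law spectra the criterion is exact. For irregular spectra between the two thresholds, condition (5) is sufficient, and we do not claim that it is necessary.

The other hypotheses of the lower bound cannot be dropped. Bounded outputs restore consistency, although no moment condition does. A mother kernel with a suitable polynomial tail restores it for all square integrable outputs. With this change of kernel, the conclusion stated by Tamás and Csáji (2024) for functional inputs holds under their original smoothness assumption.

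## Appendix A.

This appendix contains the proof of Lemma 9.

**Proof** We may intersect $\mathbb X_0$ with the support of $Q$. For a Borel set $F\subseteq\mathbb X_0$, define
$$u_F(z)\doteq\int_F\sum_{i=2}^nc_{n,i}(x)\,K\big(d(x,z)/h_i\big)\,\mathrm dQ(x),$$
so that $\int_FT_nf\,\mathrm dQ=\int fu_F\,\mathrm dQ$. We first prove the maximum principle
$$\sup_{\mathbb X}u_F\le C\big(1+\sup_Fu_F\big)\quad\text{for nonempty compact }F\subseteq\mathbb X_0,\tag{18}$$
with $C$ independent of $n$ and $F$.

Fix $z\notin F$, let $z'$ be a nearest point of $F$, and put $\delta\doteq d(z,z')>0$. For $x\in F$ write $t=t(x)\doteq d(x,z)$. Then $t\ge\delta$ and $d(x,z')\le t+\delta\le2t$. In case (b) this gives $u_F(z)\le2^\zeta u_F(z')$, which proves (18).

Consider case (a). By the doubling property there is an exponent $N$ such that $F\cap B(z,\rho)$ can be partitioned into at most $C(1+\rho/\rho')^N$ Borel sets of diameter at most $\rho'$. On each of these sets, $V_x(\rho')$ is at least the mass of the set. Hence
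$$\int_{F\cap B(z,\rho)}\frac{\mathrm dQ(x)}{V_x(\rho')}\le C(1+\rho/\rho')^N.\tag{19}$$

For $0<v<K(0)$, let $s(v)\doteq\sup\{y:K(y)>v\}$. The set $\{v:s(v)>y\}$ has length at most $K(y)$, so $\int(1+s(v))^N\,\mathrm dv<\infty$. For $y\le y'$ we also have
$$K(y)\le\int\mathbb I\big(y\le s(v)\big)\,\mathrm dv,\qquad K(y)-K(y')\le\int\mathbb I\big(y\le s(v)\le y'\big)\,\mathrm dv.\tag{20}$$

*Terms with $i>n/2$.* Here $h_i\le2h_n$. Also, $T_n1\le1$ implies $\sum_ic_{n,i}(x)\le1/(bV_x(Rh_n))$. By (19) and (20), these terms contribute to $u_F(z)$ at most
$$\int_F\frac{K(t/(2h_n))}{b\,V_x(Rh_n)}\,\mathrm dQ(x)\le C\int\big(1+2s(v)/R\big)^N\,\mathrm dv\le C.$$

*Terms with $i\le n/2$.* For $i<l\le2i$ we have $\pi_l(x)\ge b\gamma_iV_x(Rh_i/2)/2$. Using $1-y\le e^{-y}$ and then $e^{-y}\le1/y$, we obtain
$$c_{n,i}(x)\le\frac2{b\,i\,V_x(Rh_i/2)}.$$
Since $d(x,z')\le t+\delta$, the second bound in (20) shows that these terms contribute to $u_F(z)$ at most $u_F(z')+C\int J(s(v))\,\mathrm dv$, where
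$$J(s)\doteq\int_F\ \sum_{i\ge1}\frac{\mathbb I(t\le sh_i\le t+\delta)}{i\,V_x(Rh_i/2)}\,\mathrm dQ(x).$$
The sum is empty unless $t\le s$. Its indices satisfy $h_i\ge t/s$ and lie between $(s/(t+\delta))^{1/\alpha}$ and $(s/t)^{1/\alpha}$. So their reciprocals add up to at most
$$(2t/s)^{1/\alpha}+\alpha^{-1}\log(1+\delta/t)\le C(t/s+\delta/t).$$
Split $F$ into the annuli $\rho\le t<2\rho$, where $\rho=\delta,2\delta,4\delta,\dots$ and $\rho\le s$. By (19),
$$J(s)\le C(1+4s/R)^N\sum_\rho(\rho/s+\delta/\rho)\le C(1+s)^N.$$
Integrating in $v$ proves (18).

Now let $f\ge0$ be integrable, let $\lambda>0$, and suppose that $E\doteq\{x\in\mathbb X_0:T_nf(x)>\lambda\}$ has positive mass. Since $\int u_E\,\mathrm dQ=\int_ET_n1\,\mathrm dQ\le Q(E)$, Markov's inequality gives $Q(u_E>2)\le Q(E)/2$. Choose a compact set $F\subseteq E\cap\{u_E\le2\}$ with $Q(F)\ge Q(E)/4$. On $F$ we have $u_F\le u_E\le2$. By (18), $u_F\le3C$ everywhere, and so
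$$\frac\lambda4\,Q(E)\le\int_FT_nf\,\mathrm dQ=\int fu_F\,\mathrm dQ\le3C\int f\,\mathrm dQ.$$
Thus the $T_n$ are uniformly of weak type $(1,1)$. They are also contractions in $L_\infty$, so the Marcinkiewicz interpolation theorem gives the uniform $L_2$ bound. ∎

## Appendix B.

We collect here the standard results used in the proofs.

**Lemma 16 (Devroye, 1981, Lemma 2.2)** *For every Borel probability measure $P$ on $\mathbb R^p$, the ratio $t^p/P(B(u,t))$ has a finite limit as $t\to0$ for $P$-almost all $u$.*

**Lemma 17 (divided differences; see de Boor, 2005)** *The Hermite interpolant of $g$ at $z_0,\dots,z_k$ is*
$$\sum_{j=0}^k\Big(\prod_{l<j}(x-z_l)\Big)\,[z_0,\dots,z_j]g.$$
*For distinct nodes no smoothness is needed, and integrating against a measure supported on the nodes gives (10). If $g$ is $C^j$, then*
$$[z_0,\dots,z_j]g=\frac1{j!}\,\mathbb E\,g^{(j)}(U_0z_0+\dots+U_jz_j),$$
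*where $(U_0,\dots,U_j)$ is uniform on the probability simplex. In particular, the divided difference is then continuous in the nodes. These formulas also hold for Hilbert space valued $g$.*

**Theorem 18 (Robbins and Siegmund, 1971)** *Let $(\Xi_n)$ be a nonnegative, integrable, adapted sequence with*
$$\mathbb E[\Xi_n\mid\mathcal F_{n-1}]\le(1+\alpha_n)\,\Xi_{n-1}+\beta_n,$$
*where $(\alpha_n)$ and $(\beta_n)$ are summable sequences of nonnegative numbers. Then $\Xi_n$ has an almost sure finite limit.*
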